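# The Dense k-Subgraph Problem beyond the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm that approximates the densest $k$-vertex subgraph of a graph with $m$ edges within a ratio of $O(m^{1/6+\epsilon})$. The exponent $1/6$ is best possible under the Dense versus Random conjecture. We also show that for every fixed $1/2<\alpha<1$ and $k=\Theta(n^\alpha)$, the log-density ratio $n^{\alpha(1-\alpha)}$ can be improved by a polynomial factor on all $n$-vertex graphs.

## 1 Introduction

In the *dense k-subgraph* problem (DkS) we are given a graph with $n$ vertices and $m$ edges, and must choose $k$ vertices that induce as many edges as possible. Feige, Kortsarz and Peleg [FKP01] obtained a ratio slightly below $n^{1/3}$ by counting short walks. Bhaskara et al. [BCCFV10] replaced the walks by caterpillars and obtained $n^{1/4+\epsilon}$. For $k=n^\alpha$ their ratio is $n^{\alpha(1-\alpha)+\epsilon}$ (see [CDKKR16, Theorem 5.1]), which is known as the *log-density* ratio. To our knowledge, no worst-case improvement of this exponent has been published for any $\alpha$.

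We improve it for every $1/2<\alpha<1$. Our main algorithm has ratio
$$O\big(n^\epsilon\cdot\min(m,\,n^2/k)^{1/6}\big)$$
for all graphs and all $k$. For $1/2<\alpha<2/3$, this lowers the log-density exponent by $(2\alpha-1)(2-3\alpha)/6$. A second algorithm lowers it for $2/3\le\alpha<1$, by a small amount that we do not optimize.

The main algorithm also determines the best exponent as a function of the input size $m$, assuming the Dense versus Random conjecture (Section 5.1). On graphs with about $n^2/k$ edges, the log-density ratio can be as large as $m^{3-2\sqrt2}\approx m^{0.1716}$. We achieve $m^{1/6+\epsilon}$, and the conjecture excludes $m^{1/6-\epsilon}$. We do not improve the ratio $n^{1/4}$ at $k=\sqrt n$.

Two lines of earlier work put these results in context.

- *Lower bounds.* Sherali–Adams relaxations have integrality gaps that match the log-density ratio for every $\alpha$ [CM18]. For sum-of-squares relaxations, matching gaps are known for $\alpha\le1/2$ [JPRX23]. Known worst-case hardness is weaker. For example, the ratio $2^{(\log n)^{1-\epsilon}}$ is excluded if 3SAT requires time $2^{n^{1-o(1)}}$ [Man26].

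- *Random host graphs.* When a dense subgraph is planted in a random graph and $k>\sqrt n$, eigenvalue methods beat the log-density ratio [BCCFV10, Section 6]. They use the fact that a random graph has only one large eigenvalue. An arbitrary graph may have polynomially many.

Our algorithms discard the small eigenvalues of the adjacency matrix, and use the resulting matrix for some of the edges of a small tree. Counting weighted copies of this tree isolates the dense subgraph better than counting true copies does. The walks and the trace bound come from [FKP01], and the caterpillars of Section 4.1 come from [BCCFV10]. The link between the absence of small dense sets and the structure of the top eigenspace goes back to [ABS10, BBHKSZ12]. Moment tensors are used to find sparse vectors in subspaces in [BKS14]. The proofs of both approximation ratios are self-contained.

## 2 Definitions

**Definition 2.1** *The* density *of a graph is its average degree. We write $d^*$ for the largest density of a $k$-vertex subgraph of the input graph $G$, where $k\ge2$.*

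We work in the bipartite double cover of $G$. Its sides $V_1,V_2$ are copies of the vertex set, and each edge of $G$ gives two edges between them. The side opposite to $i$ is $\bar\imath$.

**Definition 2.2** *Fix an integer $\rho\ge1$. A procedure* succeeds *if it finds, for some $1\le t\le k$, a set of $2t$ vertices of the double cover that induces at least $\rho t$ edges.*

**Notation.** Every edge of the double cover has weight $1/\rho$, and degrees and cuts in it are weighted. We identify a subgraph $F$ with its symmetric weighted adjacency matrix. The weight between a vertex $x$ and a set $Y$ is $\deg_F(x,Y)$, and the weight between two sets is $\mathrm{cut}_F(X,Y)$.

To *clean* a pair $(X,Y)$ whose cut has weight $W$, repeatedly delete vertices of $X$ of degree below $W/4|X|$ and vertices of $Y$ of degree below $W/4|Y|$. Degrees are measured within the pair, and the thresholds stay fixed. Weight at least $W/2$ survives.

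Put $\tau=n^\epsilon$ and $\ell=1+\ln n$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\epsilon$ and, in Section 4, on $\alpha$. We assume that $n$ is large in terms of these constants.

Every vector is supported on one side. For $u\ge0$ we write $u(X)=\sum_{x\in X}u(x)$, and call $\|u\|_1$ the *size* of $u$. A *fractional set* is a vector with entries in $[0,1]$. The *level sets* of $u\ge 0$ are $U_r=\{x:u(x)>r\}$, so that $u=\int_0^\infty 1_{U_r}\,dr$. For $q\ge1$,
$$\int_0^\infty |U_r|^{1/q}\,dr\le \ell\,\|u\|_q. \tag{1}$$
Indeed, the $j$th largest entry $u_j$ is at most $\|u\|_qj^{-1/q}$, and the integral is at most $\sum_ju_jj^{1/q-1}$.

Let $T$ be a real array with $j$ indices, all ranging over one side, and let $\|T\|_2$ be its Euclidean norm. The *profiles* of $T$ are the vectors
$$y\mapsto\|T(y_1,\dots,y_{h-1},y,\cdot,\dots,\cdot)\|_2,$$
for all $1\le h\le j$ and all $y_1,\dots,y_{h-1}$.

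**Lemma 2.3** *If every level set $U$ of every profile of $T$ satisfies $|U\cap R|^2\le\sigma|U|$, then the sum of $T$ over $R^j$ is at most $(\ell\sqrt\sigma)^j\|T\|_2$.*

**Proof:** By (1), each profile $u$ satisfies $u(R)\le\ell\sqrt\sigma\|u\|_2$. Apply this to the indices one at a time, from last to first. $\square$

## 3 An approximation ratio of $O(m^{1/6+\epsilon})$

**Theorem 3.1** *For every fixed $\epsilon>0$, there is a deterministic polynomial time algorithm that approximates DkS within $O(n^\epsilon N^{1/6})$, where $N=\min(m,n^2/k)$.*

Discarding isolated vertices gives $n\le2m$, and hence the ratio $O(m^{1/6+\epsilon})$.

### 3.1 A pruning procedure

**Lemma 3.2** *Let $g\ge1$. Suppose that a polynomial time procedure succeeds on every subgraph of $G$ with $d^*\ge g\rho$. Then DkS on $G$ can be approximated within $O(g)$.*

**Proof:** Try all values of $d^*$. If $d^*<2g$, take $\min(m,\lfloor k/2\rfloor)$ arbitrary edges.

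Otherwise put $\rho=\lfloor d^*/2g\rfloor$. A success gives at most $2t$ vertices of $G$ that induce at least $\rho t/2$ edges. Keep these vertices, delete these edges, and repeat until $\rho k/2$ edges have been collected. Before each call the optimum is still at least $d^*/2$. At most $4k$ vertices are kept. Pad the set to size $k$, or shrink it to size $k$ by repeatedly removing a vertex of minimum degree. A constant fraction of the edges survives. $\square$

**Procedure 1** (pruning a subgraph $F$ at a set $U\subseteq V_i$) *Discard the edges that miss $U$. As long as possible, delete a vertex of $U$ of current degree at most $1$, or a vertex of $V_{\bar\imath}$ of current degree at most $1+|U|/k$.*

*If no edge remains, return the graph $F_U$ of those edges that were deleted together with their endpoint in $V_{\bar\imath}$.*

*Otherwise, let $X\subseteq U$ and $Y\subseteq V_{\bar\imath}$ be the remaining sets, and put $t=\min(|X|,|Y|,k)$. Return the $t$ vertices of $X$ with most edges to $Y$, and the $t$ vertices of $Y$ with most edges to these.*

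In the second case, the number of edges between $X$ and $Y$ exceeds
$$\rho\max(|X|,\,|Y|,\,|X||Y|/k)=\rho|X||Y|/t.$$
The greedy choice retains at least a $t^2/|X||Y|$ fraction of them, so the procedure succeeds.

In the first case, $F_U$ has two properties:

- Every vertex of $U$ keeps all its edges, except for weight at most $1$.
- Every vertex of $V_{\bar\imath}$ has degree at most $1+|U|/k$.

In all the lemmas below, we assume that the prunings involved do not succeed.

### 3.2 Walks of length 1 and 2

For $u\ge0$ define $\Phi_Fu=\int_0^\infty F_{U_r}1_{U_r}\,dr$. A *step* in $F$ replaces $u$ by the entrywise minimum $\min(1,Fu)$.

**Lemma 3.3** *Let $u\ge0$.*

*(a) We have $0\le\Phi_Fu\le Fu$, and*
$$\|\Phi_Fu\|_\infty\le\|u\|_\infty+\|u\|_1/k,\qquad \|Fu-\Phi_Fu\|_1\le\|u\|_1 .$$

*(b) If $u$ is a fractional set of size at most $k$, and $u'=\min(1,Fu)$, then for all sets $X,Y$,*
$$u'(Y)\ge\tfrac12\sum_{x\in X}u(x)\big(\deg_F(x,Y)-1\big).$$

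**Proof:** Part (a) follows by integrating the two properties of $F_{U_r}$. The first property also gives $(\Phi_Fu)(Y)\ge\sum_{x\in X}u(x)(\deg_F(x,Y)-1)$. In (b) we have $\Phi_Fu\le2$, so $u'\ge\Phi_Fu/2$. $\square$

**Lemma 3.4** *If $F$ has degrees at most $D$, where $D\ge1$, and $u\ge0$, then all but at most $k$ entries of $F^2u$ are at most $\|u\|_\infty+4D\|u\|_1/k$.*

**Proof:** With $\Phi=\Phi_F$, write
$$F^2u=\Phi\Phi u+(F\Phi u-\Phi\Phi u)+F(Fu-\Phi u).$$
The first term has entries at most $\|u\|_\infty+2D\|u\|_1/k$. The other two are nonnegative and have total size at most $2D\|u\|_1$. Apply Markov's inequality. $\square$

### 3.3 A spectral procedure

The *truncation* of $F$ at $\lambda$ is $K=F\Pi$, where $\Pi$ is the orthogonal projection onto the eigenvectors of $F^2$ with eigenvalue at least $\lambda$. The matrix $K$ is symmetric, maps each side to the other, and satisfies $\|F-K\|\le\sqrt\lambda$ in operator norm.

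**Lemma 3.5** *Suppose that $F$ has degrees at most $D_i$ on side $i$. Let $c$ be a side with $D_c\le k$ and $\lambda\ge2D_c$. Then for all $z,z'\in V_c$,*
$$\|K^21_z\|_2^2\le8D_1D_2,\qquad |K^2(z,z')|\le8D_1D_2/\lambda .$$

The appendix proves this lemma and discusses numerical precision.

**Procedure 2** *The input consists of subgraphs $F,F'$, a side $c$ and a threshold $\lambda$. Let $K$ be the truncation of $F$ at $\lambda$, and let $B=\min(1,F'^2)$ entrywise.*

1. *For $z\in V_c$, put $g_z(z')=K^2(z,z')^2$. Let $X_z$ consist of the $k$ vertices of $V_c$ at which $F'^2g_z$ is largest.*
2. *For $x,z\in V_c$, put $w_x(z)=B(x,z)$ if $x\notin X_z$, and $w_x(z)=0$ otherwise. Let $T_x=K\,\mathrm{diag}(w_x)\,K$, a matrix on side $\bar c$.*
3. *Return all the vectors $g_z$ and $1_{X_z}$, and all profiles of the matrices $T_x$.*

### 3.4 Algorithm A

Algorithm A keeps a list of subgraphs and a list of nonnegative vectors. The first list starts with the double cover. The second starts with the indicators of single vertices, of $V_1$ and $V_2$, and of the *degree classes* in $V_1$. A degree class consists of the vertices whose degree in $G$ lies in $(2^{j-1},2^j]$, for some $j$.

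In one *pass*, the algorithm does the following for all listed $F,F'$ and $u$.

1. For each level set $U$ of $u$, prune $F$ at $U$, and stop on success. Otherwise list $F_U$ and $1_U$.
2. List $F\cap F'$, $Fu$, $\min(1,Fu)$ and $\Phi_Fu$.
3. Run Procedure 2 for both sides, with one threshold from each interval $[2^j,2^{j+1}]$, $0\le j\le2\log_2 n$. List its output.

A pass takes time polynomial in the size of the lists. The number of passes is a constant depending on $\epsilon$, large enough to produce all the objects in the proof below.

By Lemma 3.2, it suffices to show that Algorithm A succeeds when $d^*\ge\rho\tau N^{1/6}$. For the rest of this section we assume that this inequality holds and that no pruning succeeds, and derive a contradiction.

### 3.5 Balancing the two sides

Let $S_1,S_2$ be the two copies of an optimal solution. Choose the degree class $C$ that meets the largest weight of edges between them, and call this weight $pk^2$. Put
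$$d=pk,\qquad a=p^2k .$$
These three numbers stay fixed. We have $p\le1$ and $d\gtrsim\tau N^{1/6}/\ell$.

Prune at $C$ and then at $V_2$. This removes weight at most $2k$ between $S_1$ and $S_2$, a negligible fraction. If $2^j$ is the upper degree bound of $C$, the degrees on the two sides are now at most
$$D_1=\min(2^j,\,1+n/k),\qquad D_2=1+|C|/k .$$
Since $D_2\gtrsim d$, we have $|C|\ge k$. Also $2^j|C|\le4m$. Hence $kD_1D_2\le8N$, and
$$d^6\gtrsim\tau^4kD_1D_2 . \tag{2}$$

More generally, an *instance* consists of a listed subgraph $F$, bounds $D_1,D_2\ge1$ on the degrees of its two sides, and sets $S_i\subseteq V_i$ with
$$1\le|S_i|\le k,\qquad \mathrm{cut}_F(S_1,S_2)\gtrsim p|S_1||S_2| .$$
We write $d_i=p|S_{\bar\imath}|$ and $\Delta=D_1D_2$. Always $D_i\gtrsim d_i$ and $d_i^2\le ak$. The sets $S_i$ are used only in the analysis.

**Lemma 3.6** *There is an instance with*
$$\min(d_i^2,\,d_1d_2)\gtrsim\tau^2D_i\quad(i=1,2),\qquad a\,d_1^2d_2^2\gtrsim\tau^3\Delta . \tag{3}$$

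**Proof:** Start from the instance above, in which $d_1=d_2=d$. Name the sides so that $D_1\le D_2$. If $d^2\ge\tau^2D_2$, then (3) follows from (2). Otherwise there are two cases.

*Case 1: $D_1\le k$.* From (2) and $D_2>d^2/\tau^2$ we get
$$d^4\gtrsim\tau^2kD_1 . \tag{4}$$
As $D_1\gtrsim d$, it follows that $\Delta\gtrsim d^3/\tau^2\gtrsim k$.

Clean $(S_1,S_2)$ to obtain $(S_1',S_2')$, and take two steps from a vertex of $S_1'$. By Lemma 3.3(b), the resulting fractional set $u$ has $b:=u(S_1')\gtrsim d^2$. Its size is at most $\Delta$. Averaging over $r\in[0,1]$ gives a level set $U$ for which $P=U\cap S_1'$ satisfies
$$|P|\ge\frac b2+\frac b2\cdot\frac{|U|+k}{\Delta+k}.$$

Use $F_U$ with the sets $P$ and $S_2$. This instance has $d_1=d$ and $d\ge d_2=p|P|\gtrsim d^3/k$. Its degree bounds are $D_1$ and $D_2'=1+|U|/k\lesssim d_2\Delta/d^3$. By (4), both $d_1d_2$ and $ad_1^2$ are $\gtrsim\tau^2D_1$. By (2),
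$$d_2^2/D_2'\gtrsim d^6/k\Delta\gtrsim\tau^4 .$$
These bounds imply (3).

*Case 2: $D_1>k$.* Here (2) gives $a^3\gtrsim\tau^4$. Clean $(S_1,S_2)$, and let $U_2$ be the neighborhood of a surviving vertex of $S_1$. It has at most $\rho D_1$ vertices, including a set $P_2$ of $\gtrsim\rho d$ survivors of $S_2$. Prune at $U_2$.

Now clean $(S_1,P_2)$, and let $U_1$ be the neighborhood of a surviving vertex of $P_2$. It has at most $\rho D_2$ vertices, including a set $P_1$ of $\gtrsim\rho d$ survivors. Prune at $U_1$. The vertices of $P_1$ had degree $\gtrsim\rho a$ into $P_2$, so this loses a negligible fraction of their weight.

The sets $P_1,P_2$ form an instance with $d_i\gtrsim\rho a$ and degree bounds $D_i'=2\rho D_i/k$. From $D_1'\gtrsim d_1$ we get $D_1\gtrsim d^2$. Then (2) gives $D_2\lesssim d^4/\tau^4k$, so $D_1'\le D_2'\lesssim\rho a^2/\tau^4$. Together with $a\ge1$, this implies (3). $\square$

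Fix this instance $(F,D_1,D_2,S_1,S_2)$ from now on.

### 3.6 Covers

A *cover of quality $s$* of side $i$ is a family of disjoint sets $P\subseteq S_i$, called *pieces*. Each piece comes with a listed subgraph $F^P\subseteq F$ and a number $D^P\ge1$, such that:

- every vertex of $P$ keeps in $F^P$ all its edges of $F$, except for weight at most $1$;
- all degrees of $F^P$ on side $\bar\imath$ are at most $D^P$;
- $|P|^2\ge skD^P$.

Start with the single piece $S_i$, the subgraph $F$, the bound $D_{\bar\imath}$, and the quality $s_i=|S_i|^2/kD_{\bar\imath}$. Then $as_i=d_{\bar\imath}^2/D_{\bar\imath}$. The qualities will only increase. Hence, by (3), we always have
$$as_i\gtrsim\tau^2,\qquad a^3s_1s_2\gtrsim\tau^3,\qquad (p|P|)^2\ge as_iD^P \tag{5}$$
for every piece $P$ on side $i$. In particular, $p|P|\gtrsim\tau$ and $D^P\lesssim ak/\tau^2$.

We improve the covers in rounds. Suppose that the subgraphs used so far are listed by pass $h$. Let $\mathcal U$ be the family of level sets of vectors listed by pass $h+10+\lceil3/\epsilon\rceil$. Let $W$ be the weight in $F$ between the covered parts of the two sides.

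On each side $i$, start with the covered part $Q_i$. As long as some $U\in\mathcal U$ satisfies
$$|U\cap Q_i|^2>\tau s_i(|U|+k),$$
remove $U\cap Q_i$ from $Q_i$. The removed sets form a cover of quality $\tau s_i$, with subgraphs $F_U$ and bounds $1+|U|/k$. If on some side they meet at least a quarter of the weight $W$, replace the cover of that one side and begin a new round.

Qualities lie between $1/n$ and $k$, so there are at most $4/\epsilon$ replacements. Therefore $W\gtrsim p|S_1||S_2|$ throughout.

In the last round, weight at least $W/2$ remains between $Q_1$ and $Q_2$. Delete each edge that is missing from the subgraph of either of the two pieces containing its endpoints. This costs at most $|S_1|+|S_2|$, which is negligible because $d_i\gtrsim\tau$. Then clean. We obtain a graph $H$ between sets $R_i\subseteq Q_i$, with total weight $\gtrsim p|S_1||S_2|$ and degrees $\gtrsim d_i$ on side $i$, such that
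$$|U\cap R_i|^2\le\tau s_i(|U|+k)\qquad\text{for all }U\in\mathcal U. \tag{6}$$

For a nonzero fractional set $u$ on side $i$, put $\mathrm{corr}(u)=u(R_i)^2/\|u\|_1$.

**Lemma 3.7** *Let $u$ be a nonzero fractional set on side $i$, listed by pass $h+10$. Then $\mathrm{corr}(u)\le2\tau s_i$. If $u$ has size at most $k$, then $\mathrm{corr}(u)\lesssim\tau/a$.*

**Proof:** By (6) and Cauchy–Schwarz, any fractional set whose level sets are in $\mathcal U$ satisfies $u(R_i)^2\le\tau s_i(\|u\|_1+k)$. This proves the first claim for sizes above $k$. For smaller sizes, the first claim follows from the second by (5).

Let $u$ have size at most $k$. The degrees of $H$ on side $i$ are $\gtrsim p|S_{\bar\imath}|$. So some piece $P$ on side $\bar\imath$ satisfies
$$\sum_{x\in R_i}u(x)\deg_H(x,P)\gtrsim p|P|\,u(R_i).$$
Take a step in $F^P$, obtaining $u'$. Lemma 3.3(b) gives $u'(R_{\bar\imath})\gtrsim p|P|\,u(R_i)$, while $\|u'\|_1\le D^P\|u\|_1$. By (5),
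$$\mathrm{corr}(u')\gtrsim as_{\bar\imath}\,\mathrm{corr}(u).$$

Suppose that $\mathrm{corr}(u)\ge C\tau/a$ for a large constant $C$. Then $\mathrm{corr}(u')>2\tau s_{\bar\imath}$, so $u'$ also has size at most $k$. Moreover $\mathrm{corr}(u')\ge\tau\,\mathrm{corr}(u)$. We can therefore repeat the step. Since $a\le n$, after $\lceil3/\epsilon\rceil$ steps the value of corr exceeds $n$, which is impossible. $\square$

Applied to a single vertex of $R_1$, the lemma gives $a\lesssim\tau$. Consequently $D_1$, $D_2$ and all the $D^P$ are at most $k$.

### 3.7 Completing the proof

We now show that Procedure 2 produces a set that violates Lemma 3.7. Fix a side $c$. Choose a threshold $\lambda=\Theta(d_1d_2)$ small enough that $\sqrt{\lambda|S_1||S_2|}$ is at most a quarter of the weight of $H$. By (3), $\lambda\ge2D_c$. Let $K$ be the truncation of $F$ at $\lambda$.

**Truncation keeps the dense subgraph.** Let $f$ be the indicator of $R_{\bar c}$, and put
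$$Z=\{z\in R_c:(Kf)(z)\ge\deg_H(z,R_{\bar c})/2\}.$$
On $R_c\setminus Z$, the vector $(F-K)f$ is at least half the degree in $H$. Its sum over that set is at most $\sqrt{\lambda|S_1||S_2|}$. Hence $Z$ meets at least half the weight of $H$.

By averaging, there are pieces $P$ on side $c$ and $P'$ on side $\bar c$ with $\mathrm{cut}_H(P\cap Z,P')\gtrsim p|P||P'|$. Cleaning this pair in $H$ gives sets $Y\subseteq P\cap Z$ and $Y'\subseteq P'$, with degrees $\gtrsim p|P'|$ and $\gtrsim p|P|$ respectively. Put
$$F'=F^P\cap F^{P'},\qquad \delta=p^2|P||P'|,\qquad\Delta'=D^PD^{P'} .$$
By (5),
$$\delta^2/\Delta'\ge a^2s_1s_2\gtrsim\tau^3/a . \tag{7}$$
Consider Procedure 2 on input $F,F',c,\lambda$.

**Some $T_x$ has a large sum.** For $z\in Y$, the row $B_z$ is obtained from $1_z$ by two steps in $F'$. So $B_z(Y)\gtrsim\delta$ and $\|B_z\|_1\le\Delta'$. By (7) and Lemma 3.7, we must have $\Delta'>k$. Hence $(p\delta)^2=a\delta^2/k\gtrsim\tau^3$.

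Apply Lemma 3.3(b) in $F'$ to $1_{X_z}$, with the sets $Y\cap X_z$ and $Y'$. It gives $|Y'|\gtrsim p|P'|\,|Y\cap X_z|$. Thus $|Y\cap X_z|\lesssim1/p$, which is negligible compared with $\delta$. As $B$ is symmetric and has entries at most $1$,
$$\sum_{x\in Y}w_x(Y)=\sum_{z\in Y}B_z(Y\setminus X_z)\gtrsim\delta|Y| .$$
Fix $x\in Y$ with $w_x(Y)\gtrsim\delta$. Since $Y\subseteq Z$,
$$f^{\mathsf T}T_xf=\sum_zw_x(z)\,(Kf)(z)^2\gtrsim\delta d_c^2 . \tag{8}$$

**The matrix $T_x$ has a small norm.** By Lemma 3.5 and (3),
$$\|g_z\|_1\le8\Delta,\qquad\|g_z\|_\infty\lesssim\Delta^2/(d_1d_2)^2\lesssim a\Delta .$$
The degrees of $F'$ are at most $\max(D^P,D^{P'})\lesssim ak$. So Lemma 3.4 gives $(F'^2g_z)(x)\lesssim a\Delta$ whenever $x\notin X_z$. Therefore
$$\|T_x\|_2^2=\sum_{z,z'}w_x(z)w_x(z')g_z(z')\le\sum_zw_x(z)\,(F'^2g_z)(x)\lesssim a\Delta\Delta' . \tag{9}$$

**The contradiction.** Lemma 3.7 applies to the level sets of the profiles of $T_x$. By Lemma 2.3,
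$$f^{\mathsf T}T_xf\le2\tau\ell^2s_{\bar c}\,\|T_x\|_2 .$$
Square this inequality and substitute (7), (8) and (9). The result is
$$a\,s_c\,d_c^4\lesssim\tau^2\ell^4s_{\bar c}\,\Delta .$$
This holds for $c=1$ and for $c=2$. Multiplying the two inequalities cancels the qualities, and leaves $a\,d_1^2d_2^2\lesssim\tau^2\ell^4\Delta$. This contradicts (3), and proves Theorem 3.1. $\square$

## 4 Improving over $n^{\alpha(1-\alpha)}$

**Theorem 4.1** *For every fixed $1/2<\alpha<1$ there are $\epsilon>0$ and a deterministic polynomial time algorithm that approximates DkS within $O(n^{\alpha(1-\alpha)-\epsilon})$ when $k=\Theta(n^\alpha)$.*

For $\alpha<2/3$ this follows from Theorem 3.1. So assume that $L=1/(1-\alpha)$ is at least $3$. Put
$$D=2n/k,\qquad d=D^\alpha/\tau,\qquad p=d/k .$$
Then $n=\Theta(D^L)$ and $p=\Theta(k^{-\alpha}/\tau)$. We write $x\preceq y$ if $x\le\tau^Cy$, where $C$ depends only on $\alpha$. We take $\epsilon$ small in terms of $\alpha$.

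Algorithm B is Algorithm A with two more operations in each pass.

**Procedure 3** *For each listed $F$ and $u$, and each vertex $y$ on the side opposite to $u$, list the vector $u_y(x)=\int_0^\infty F_{U_r}(x,y)\,dr$.*

**Procedure 4** *For each listed $F$ and each threshold $\lambda$, let $K$ be the truncation and $K^+$ its pseudoinverse. List the profiles of the array on side 2*
$$T(y_1,y_2,y_3,y_4)=\sum_{z\in V_1}K(z,y_1)K(z,y_2)K(z,y_3)K(z,y_4).$$
*Also list the entrywise absolute values of the vectors $(K^+)^iK^21_z$, for all $z$ and for $i$ up to a large constant.*

By Lemma 3.2, we may assume that $d^*\ge\rho d$ and that no pruning succeeds, and seek a contradiction. Prune at $V_1$ and then at $V_2$, obtaining a graph $F$ with degrees at most $D$. Cleaning the optimal solution gives sets $S_1,S_2$ of size at most $k$, with weight $\gtrsim dk$ and degrees $\gtrsim d$ between them.

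### 4.1 Caterpillars

**Lemma 4.2** *Let $U\subseteq V_i$ be a level set of a vector listed in the first ten passes. Then $|U\cap S_i|\preceq|U|^\alpha$.*

**Proof:** We first show that every level set produced in the first $10+\lceil2L\rceil$ passes satisfies
$$|U\cap S_i|\le\tau^6(|U|+k)^\alpha . \tag{10}$$
Suppose that this fails, say with $i=1$. Put $P=U\cap S_1$ and $D'=1+|U|/k\le D$. Then $p|P|\gtrsim\tau^5D'^\alpha$. Clean $(P,S_2)$ in $F_U$. This gives sets $Y_1,Y_2$ whose degrees are $\gtrsim d\ge p|Y_2|$ and $\gtrsim p|P|\ge p|Y_1|$, respectively.

For a fractional set $u$ on side $j$, put $\Psi(u)=u(Y_j)/\|u\|_1^\alpha$. Start from a vertex of $Y_1$, where $\Psi=1$, and work in $F_U$.

If $u$ has size at most $k$, take a step. By Lemma 3.3(b), this multiplies $\Psi$ by $\gtrsim d/D^\alpha=1/\tau$ when leaving side 1, and by $\gtrsim\tau^5$ when leaving side 2.

If a step produces a size above $k$, apply Procedure 3. Each $u_y$ is a fractional set of size at most $1+\|u\|_1/k\le1+D\le k$. Averaging over $y\in Y_{\bar\jmath}$ gives one with $u_y(Y_j)\gtrsim p\,u(Y_j)$. Passing to it multiplies $\Psi$ by $\gtrsim pk^\alpha\gtrsim1/\tau$.

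Thus each round trip between the sides multiplies $\Psi$ by $\gtrsim\tau^2$. After $O(1/\epsilon)$ trips $\Psi$ exceeds $n$, which is impossible. This proves (10). By concavity, (10) also holds for the fractional sets listed in these passes, with size in place of cardinality.

The lemma now follows when $|U|>k$. If $|U|\le k$ and $U$ meets $S_i$, take steps in $F$ until the size exceeds $k$. Each step multiplies the mass in $S_1\cup S_2$ by $\gtrsim d$, so there are at most $2L$ steps. Each step multiplies the size by at most $D$, so the ratio of mass to size$^\alpha$ falls by a factor of at most $O(\tau)$. Apply (10) to the final vector. $\square$

### 4.2 Fourth moments

Choose a threshold $\lambda=\Theta(d^2)$ with $k\sqrt\lambda\le\mathrm{cut}_F(S_1,S_2)/2$, and let $K$ be the truncation of $F$ at $\lambda$.

**Lemma 4.3** *For every $z$, the vector $v=K^21_z/\lambda$ satisfies $\|v\|_4^4\preceq D^{-1/50}\,n^3/k^6$.*

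**Proof:** Let $q\ge2$, and write $(\cdot)_+$ for the positive part. For a set $U$, Lemma 3.3(a) bounds $(F1_U-|U|/k)_+$ by
$$\min(1,\Phi_F1_U)+(F1_U-\Phi_F1_U).$$
The first term has entries at most $1$ and size at most $D|U|$. The second has entries at most $D$ and size at most $|U|$. So each has $q$-norm at most $D^{1-1/q}|U|^{1/q}$. Integrating over level sets and using (1), we get for listed vectors $u$
$$\big\|(Fu-\|u\|_1/k)_+\big\|_q\le2\ell D^{1-1/q}\|u\|_q . \tag{11}$$

Iterating (11) with $q=2$ gives $\|F^j1_x\|_2^2\preceq D^j+D^{2j}/n$ for all $x$ and all $j\le\lceil L\rceil$. For $j\ge2$, the positive semidefinite matrices $K^2/\lambda$ and $K^4/\lambda^2$ are both dominated by $F^{2j}/\lambda^j$. Hence $\|v\|_\infty$ and $\|v\|_2^2$ are at most a number $\mu$ with
$$\mu\preceq D^{\beta-L},\qquad\beta=2j/L+\max(0,L-j).$$
For $L\ge4$, the choice $j=\lceil L\rceil$ gives $\beta\le5/2$. For $3\le L\le4$ we get $\beta\le9/4$, by taking $j=3$ if $L\le32/9$ and $j=4$ otherwise.

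Now put $q=\min(L,4)-1/100$ and $v_i=(\sqrt\lambda K^+)^iv$. Then $\|v_i\|_2\le\sqrt\mu$, and $|v_i|\le F|v_{i+1}|/\sqrt\lambda$ entrywise. Put
$$\theta=\frac{\sqrt{n\mu}}{k\sqrt\lambda}\preceq D^{\beta/2-L+1/L}.$$
Split $|v_i|$ into $\min(|v_i|,\theta)$ and $(|v_i|-\theta)_+$. Applying (11) to $|v_{i+1}|$ bounds the second part, and gives
$$\|v_i\|_q\le(\mu\theta^{q-2})^{1/q}+\kappa\|v_{i+1}\|_q,\qquad\kappa=2\ell D^{1-1/q}/\sqrt\lambda\preceq D^{1/L-1/q}.$$
Since $q<L$ and $\epsilon$ is small, $\kappa$ is at most a fixed negative power of $n$. A constant number of iterations therefore gives $\|v\|_q^q\lesssim\mu\theta^{q-2}$. Consequently
$$\|v\|_4^4\le\mu^{4-q}\|v\|_q^q\preceq D^{E-3L},\qquad E=\beta(4-q/2)+(q-2)/L .$$

For $L\ge4$ we have $E<5.52$. For $3\le L\le4$ we have $E\le\frac94(4.005-L/2)+1-2/L$. This expression decreases with $L$ and is below $5.98$ at $L=3$. Finally, $n^3/k^6=\Theta(D^{6-3L})$. $\square$

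### 4.3 Algorithm B

Let $f=1_{S_2}$. By the choice of $\lambda$, the sum of $Kf$ over $S_1$ is $\gtrsim dk$. By convexity, the array $T$ of Procedure 4 satisfies
$$\sum_{S_2^4}T=\sum_z(Kf)(z)^4\gtrsim d^4k .$$

On the other hand, by Lemma 4.2 the level sets of its profiles satisfy $|U\cap S_2|^2\preceq(k^2/n)|U|$. By Lemma 4.3,
$$\|T\|_2^2=\sum_{z,z'\in V_1}K^2(z,z')^4\preceq D^{-1/50}d^8n^4/k^6 .$$
Lemma 2.3 now gives
$$d^4k\preceq(k^2/n)^2\,\|T\|_2\preceq D^{-1/100}d^4k .$$
This is false for sufficiently small $\epsilon$. Hence Algorithm B succeeds, and Theorem 4.1 follows. $\square$

## 5 Extensions

### 5.1 The exponent 1/6 is conditionally optimal

Bhaskara et al. [BCCFV10] posed the problem of distinguishing $G(n,n^{-1/2})$ from the same graph with an induced subgraph on $k=\sqrt n$ vertices replaced by $G(k,n^{-1/4-\zeta})$. The Dense versus Random conjecture (see [CDM17]) implies that no polynomial time algorithm does this, for any fixed $\zeta>0$.

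**Proposition 5.1** *Under this conjecture, DkS has no polynomial time $O(m^{1/6-\epsilon})$-approximation for any fixed $\epsilon>0$.*

**Proof:** We may assume that $\epsilon<1/6$. Take $\zeta=\epsilon$. With high probability, both graphs have $O(n^{3/2})$ edges, the first has $d^*=O(\log n)$, and the second has $d^*=\Omega(n^{1/4-\epsilon})$. On the second graph, the approximation algorithm would find density $\Omega(n^{\epsilon/2})$. $\square$

For $k=\Theta(n^\alpha)$ with $\alpha>1/2$, we do not know the optimal ratio as a function of $n$. In particular, we do not know whether $n^\epsilon\sqrt{n/k}$ is achievable in the worst case.

### 5.2 Nonnegative edge weights

The reduction of [FKP01, Section 5.2] splits the edges of a weighted graph into $O(\log n)$ weight classes and solves the unweighted problem on each. It increases neither $n$ nor $m$, and loses a factor of $O(\log n)$. This loss is absorbed by adjusting $\epsilon$, so Theorems 3.1 and 4.1 also hold for nonnegative edge weights.

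## References

[ABS10] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[BBHKSZ12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[BCCFV10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010. arXiv:1001.2891.

[BKS14] B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.

[CDKKR16] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz and G. Rabanca. The densest $k$-subhypergraph problem. arXiv:1605.04284, 2016.

[CDM17] E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017.

[CM18] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. *APPROX*, 2018.

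[FKP01] U. Feige, G. Kortsarz and D. Peleg. The dense $k$-subgraph problem. *Algorithmica* 29 (2001), 410–421.

[JPRX23] C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. *STOC*, 2023.

[Man26] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

## Appendix

**Proof of Lemma 3.5:** Put $\Delta=D_1D_2$. For $z\in V_c$, the vector $F1_z$ is a fractional set of size at most $D_c\le k$. By Lemma 3.3(a), we can write $F^21_z=\phi+\psi$ with $\phi,\psi\ge0$ and
$$\|\phi\|_\infty\le2,\qquad\|\phi\|_1\le\Delta,\qquad\|\psi\|_1\le D_c .$$
In particular $\|\phi\|_2^2\le2\Delta$. So every vector $v$ on side $c$ satisfies
$$\|F^2v\|_\infty\le\sqrt{2\Delta}\,\|v\|_2+D_c\|v\|_\infty .$$

Let $M$ be the part of the range of $\Pi$ on side $c$. If $M=0$ there is nothing to prove. Otherwise, let $\eta$ be the maximum of $\|v\|_\infty$ over unit vectors $v\in M$. Each such vector equals $F^2v'$ for some $v'\in M$ with $\|v'\|_2\le1/\lambda$. Hence $\lambda\eta\le\sqrt{2\Delta}+D_c\eta$. Since $\lambda\ge2D_c$, this gives $D_c\eta\le\sqrt{2\Delta}$.

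It follows that $\|F^2\Pi v\|_\infty\le2\sqrt{2\Delta}\,\|v\|_2$ for all $v$ on side $c$. As $K^2=F^2\Pi$, this is the first claim. For the second, $K^2(z,z)\le K^4(z,z)/\lambda\le8\Delta/\lambda$, and $K^2$ is positive semidefinite. $\square$

**Remark on precision.** In each interval $[2^j,2^{j+1}]$, the algorithms choose a rational threshold at distance $\Omega(1/n)$ from the spectrum of $F^2$. Then $K$ and $K^+$ can be computed within error $2^{-n}$ in polynomial time. The algorithms list rational approximations of the vectors derived from them, and take level sets of these approximations. The inequalities proved for listed vectors apply to the approximations exactly. Passing to the exact vectors changes each sum and norm by $2^{-\Omega(n)}$, which is negligible in all the estimates above.
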